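# Under-Counted Tensor Completion without Attributes: An Exact Recoverability Condition and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts recorded in epidemiology and ecology usually fall short of the true ones. *Under-counted tensor completion* (UC-TC) seeks the low-rank tensor of expected true counts from a small set of such records. The guarantee of Ibrahim et al. (2023) needs observed attributes that determine every detection probability, and whether they can be dispensed with was left open. This work settles the question in a model where each entry has its own unknown law of detection, possibly confounded with the tensor, and where all, some or none of the attributes are observed. The tensor is recoverable up to a global scale *if and only if* the admissible laws satisfy a simple condition, which we call rigidity. The same condition suffices for efficient recovery. For an order-$K$ tensor of side $I$ and fixed rank, any fixed accuracy is reached from $O(I)$ entries, and from $O(I^{K/2}\log I)$ entries in polynomial time. We also find minimax rates. With hidden, confounded attributes the optimal error is of order $(\log\log N)^4/(\log N)^2$, where $N$ is the number of observations per slice. If a hidden random fraction of the entries is fully counted, the scale is recoverable too, whatever the other detection probabilities are.

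## 1. Introduction

*Tensor completion* (TC) predicts the missing entries of multi-aspect data from a low-rank model. For count data, the theory usually assumes that each recorded count is an unbiased measurement of the corresponding entry (Cao & Xie, 2016; McRae & Davenport, 2021).

This assumption fails when events go undetected. An infection is recorded only if the patient is tested, and a pollinator's visit only if someone sees it. The chance of detection varies across entries, often together with the quantity being counted. A small record may thus reflect few events or poor detection. Telling these two explanations apart is the central difficulty of UC-TC, and it is a long-standing concern in abundance estimation (Royle, 2004; Barker et al., 2018).

### 1.1. Prior Work and Challenges

Fu et al. (2021) modeled an under-counted matrix by low-rank Poisson counts followed by Binomial detection, with detection probabilities linear in observed attributes. Ibrahim et al. (2023) treated tensors and nonlinear detection functions, and proved recoverability up to a global scale. They named the reliance on observed attributes as a key limitation and called for provable criteria that avoid it.

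Existing attribute-free approaches restrict the form of the under-counting. Nguyen et al. (2025) assume that most detection probabilities of a matrix are similar, and fit a rank-one plus sparse model to them. Zero-inflated models let a count be either kept or replaced by zero (López et al., 2023; Tuzhilina & Zhen, 2026). Dense error correction tolerates a corrupted majority of entries when the errors have random signs (Ganesh et al., 2010; Chen et al., 2013), whereas under-counting errors all have one sign.

**Challenges.** To our knowledge, three questions have remained open. First, which assumptions on detection make the true counts recoverable? No necessary and sufficient condition was known, with or without attributes. Second, when recovery is possible, can it be done in polynomial time? Third, what accuracy is attainable when the attributes are missing?

### 1.2. Contributions

**An Exact Recoverability Condition.** We consider assumptions that confine the detection law of every entry to a common, possibly unknown, set. Theorem 4.4 gives a dichotomy. If the model is not rigid, recovery fails even for fully observed rank-one tensors. If it is rigid, every fixed rank is recoverable from linearly many entries.

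**A Polynomial-Time Algorithm.** One algorithm covers all rigid models. For cubic tensors it uses $O(I^{K/2}\log I)$ entries. The exponent $K/2$ is that of the standard polynomial-time methods for noisy TC *without* under-counting (Barak & Moitra, 2016; Montanari & Sun, 2018). No condition on the factors is needed beyond nonnegativity and bounded entries.

**Minimax Rates without Attributes.** Theorems 4.5 and 4.6 give the optimal error in two attribute-free models. Our algorithm attains these rates in a wide range of parameters.

Several tools are borrowed. The algorithm uses the boosting argument behind weak regularity and multicalibration (Frieze & Kannan, 1999; Trevisan et al., 2009; Hébert-Johnson et al., 2018), in which the role of convex sets of laws was identified by Noarov & Roth (2023). Its spectral step is a variant of that of Montanari & Sun (2018). The rate analysis uses the tests of Le Cam (1986) and Birgé (1984), a modulus in the spirit of Donoho & Liu (1991), and polynomial methods (Wu & Yang, 2020). The closest known rate is due to Carpentier et al. (2021), who estimate a single Gaussian mean under one-sided contamination. The high-count branch of Theorem 4.5 has the same form as their rate.

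## 2. Background

### 2.1. UC-TC: Problem Statement

Entries are indexed by $i=(i_1,\dots,i_K)\in\mathcal I=[I_1]\times\dots\times[I_K]$, where $K\ge2$ and all $I_k\ge2$. Write $V=\prod_kI_k$, and order the modes so that $I=I_1$ is the largest side. Entry $i$ has a true count $n_i$ with mean $\lambda_i$. A record $y_i\le n_i$ is available for $i$ in a set $\Omega$ of size $T$. The goal is to estimate $\Lambda=(\lambda_i)$.

### 2.2. Existing Work: The Attribute-Based Model

Ibrahim et al. (2023) assume that each event at entry $i$ is detected with probability $p_i=g(z_i)$. The function $g$ is unknown and Lipschitz, and the attribute vector $z_i$ is observed. They further assume that the attributes are nearly equal on a uniformly random subset of entries. On that subset the under-counting acts as a single scale factor. Their error bound holds for a global optimum of a nonconvex likelihood.

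### 2.3. Challenges

Without attributes, the similar subset cannot be located. The mean of the data, $(\lambda_i\,\mathbb Ep_i)$, may have full rank and need not determine $\Lambda$. The information therefore lies in the *shape* of the law of $y_i$. That law cannot be estimated, because it differs across entries and each entry gives at most one count. Pooling entries with similar $\lambda_i$ would help, but finding them is the original problem.

## 3. Problem Formulation

### 3.1. Generative Model

Independently over the entries, let

$$
\begin{aligned}
\lambda_i&=\sum_{f=1}^F\prod_{k=1}^KU_k(i_k,f),\qquad U_k\ge0,\\
n_i&\sim\mathsf{Poisson}(\lambda_i),\qquad (z_i,p_i)\sim\mu_i\ \text{ independently of }n_i,\\
y_i&\sim\mathsf{Binomial}(n_i,p_i).
\end{aligned}\tag{1}
$$

Here $\mu_i$ is an unknown law on $[0,1]^D\times[0,1]$, and $z_i$ holds the attributes that are recorded. The case $D=0$ means that none are. The set $\Omega$ is a uniformly random $T$-subset of $\mathcal I$, independent of everything else. The data are $(i,z_i,y_i)$ for $i\in\Omega$. Given $(z_i,p_i)$, the record $y_i$ is $\mathsf{Poisson}(\lambda_ip_i)$ (Dennis et al., 2015).

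### 3.2. Detection Models

A *detection class* $\mathcal C$ is a nonempty closed convex set of laws on $[0,1]^D\times[0,1]$. A *detection model* $\mathscr C$ is a nonempty compact family of classes, none of which contains a law with $p=0$ almost surely. Laws carry the Wasserstein-1 metric, and classes carry the induced Hausdorff metric.

The choice of class represents global unknowns, such as the function $g$. The choice of $\mu_i$ within the class represents local unknowns. Convexity costs nothing: the risk of an estimator is affine in each $\mu_i$, so passing to a convex hull leaves the worst-case risk unchanged.

## 4. Recoverability Analysis

### 4.1. Analysis Setup

**Assumption 4.1 (Bounded Entries).** The tensor $\Lambda$ has the form in (1) with $F\ge2$, and its entries are at most $b$, where $b\ge1$.

**Assumption 4.2 (Detection Model).** There is an unknown $\mathcal C\in\mathscr C$ with $\mu_i\in\mathcal C$ for all $i$. The laws $\mu_i$ may otherwise depend on $i$ and $\Lambda$ in any way.

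An *instance* is a choice of $\Lambda$ and $(\mu_i)$ that satisfies both assumptions. With $\operatorname{avg}_i=V^{-1}\sum_i$, the absolute and scale-free errors are

$$
\mathsf{MAE}(\widehat\Lambda,\Lambda)=\frac1b\operatorname{avg}_i|\widehat\lambda_i-\lambda_i|,\qquad
\mathsf{MAE}^*(\widehat\Lambda,\Lambda)=\min_{\xi\ge0}\mathsf{MAE}(\xi\widehat\Lambda,\Lambda).
$$

Let $\mathsf{Risk}$ and $\mathsf{Risk}^*$ be the corresponding minimax expected errors over all instances. We use two effective sample sizes:

$$
N=\frac TI,\qquad \widetilde N=\frac{T}{(I+\sqrt V)\log V}.
$$

For $s\ge0$, let $s\cdot\mu$ be the law of $(z,sp)$ when $(z,p)\sim\mu$, and let $s\cdot\mathcal C=\{s\cdot\mu:\mu\in\mathcal C\}$.

**Definition 4.3 (Rigidity).** The model $\mathscr C$ is *rigid* if, for any $\mathcal C,\mathcal C'\in\mathscr C$ (possibly equal), at most one $s>0$ satisfies $(s\cdot\mathcal C)\cap\mathcal C'\ne\emptyset$.

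### 4.2. Main Results

**Theorem 4.4 (Dichotomy).** *Fix $K$, $F$, $b$ and a detection model $\mathscr C$.*

*(a) Suppose $\mathscr C$ is not rigid. Then there is $\epsilon_0>0$ such that $\mathsf{Risk}^*\ge\epsilon_0$ for all dimensions, even if $T=V$ and $\Lambda$ has rank one.*

*(b) Suppose $\mathscr C$ is rigid. Then for every $\epsilon>0$ there is $C_\epsilon$, independent of the dimensions, such that $\mathsf{Risk}^*\le\epsilon$ whenever $N\ge C_\epsilon$. If $\widetilde N\ge C_\epsilon$, an estimator running in time polynomial in $V$ has $\mathbb E\,\mathsf{MAE}^*\le\epsilon$ on every instance.*

The proof is in Sec. B of the supplementary material. Rigidity involves neither the rank nor the order of the tensor, and Sec. 6 shows that it is easy to check.

The next result concerns a hidden subset of well-counted entries. Let $D=0$ and

$$
\mathcal C_{\rho,\zeta}=\{\mu:\ \mu([1-\zeta,1])\ge\rho\},\qquad 0<\rho\le\tfrac14,\quad 0\le\zeta\le\tfrac12 .
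$$

Each entry is almost fully counted with probability at least $\rho$, and nothing else is assumed. For $t\ge e$, put $L=\log t$, $r=\log(1/\rho)$ and

$$
\Psi(t)=\begin{cases}
r^2\log^2(e+L/b)\,/\,L^2, & b\le L,\\[2pt]
r^2\,/\,(\sqrt b\,L^{3/2}), & b>L.
\end{cases}
$$

**Theorem 4.5 (Hidden Well-Counted Subset).** *Let $\mathscr C=\{\mathcal C_{\rho,\zeta}\}$. Suppose $T\le V/4$, $N\ge64$ and $\log b\le\sqrt N$. There are $c,C>0$, depending only on $K$ and $F$, such that*

$$
c\min\Big\{1,\ \zeta+\Psi(N)+\frac1{\rho N}\Big\}\le\mathsf{Risk}^*\le\mathsf{Risk}\le C\Big(\zeta+\Psi(N)+\frac{\log(bN)}{\rho N}\Big).
$$

*If $\max\{b,1/\rho\}\le\widetilde N^{c}$, a polynomial-time estimator has $\mathbb E\,\mathsf{MAE}\le C(\zeta+\Psi(\widetilde N))$ on every instance.*

The upper bound has no scaling ambiguity. When $b\gg\log N$ and $\zeta=0$, it tends to zero as soon as $\rho T\gg I\log(bN)$. Thus a nearly linear number of fully counted entries suffices, even when they are a vanishing and unmarked fraction of the data.

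Finally, consider the attribute-based model with its attributes hidden. Fix $D'\ge1$, $L_g>0$ and $p_{\min},\rho_0\in(0,1)$. Let $\mathcal G$ be the set of $L_g$-Lipschitz functions from $[0,1]^{D'}$ to $[p_{\min},1]$.

**Theorem 4.6 (Hidden Attributes).** *Let $p_i=g(a_i)$ for an unknown $g\in\mathcal G$. Let the attributes $a_i$ be independent and unobserved, each with an arbitrary law that dominates $\rho_0$ times the uniform law on $[0,1]^{D'}$. For $T\le V/4$ and all large $N$,*

$$
\mathsf{Risk}^*\asymp\frac{(\log\log N)^4}{(\log N)^2},
$$

*with constants independent of $T$ and the dimensions. For large $\widetilde N$, a polynomial-time estimator attains the upper bound with $\widetilde N$ in place of $N$.*

Attributes therefore need not be observed for recovery, but without them no estimator converges at a polynomial rate. If $\widetilde N\ge V^\kappa$ for a fixed $\kappa>0$, then $\log\widetilde N\asymp\log N$. The polynomial-time bounds in both theorems are then optimal up to constants. The proofs are in Secs. E–G.

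## 5. Algorithm Design

Let $\phi$ map $(z,y)$ into the unit ball of $\mathbb R^J$. Put $v_i=\phi(z_i,y_i)$ and $q_i=\mathbb Ev_i$. Then $q_i$ belongs to $\mathcal K(\mathcal C,\lambda_i)$, where

$$
\mathcal K(\mathcal C,x)=\{\mathbb E\,\phi(z,y):\ (z,p)\sim\mu\in\mathcal C,\ y\sim\mathsf{Poisson}(xp)\}
$$

is a convex set. The vector $q_i$ cannot be estimated. We instead compute a point $\widehat q_i$ that is close to the *set* $\mathcal K(\mathcal C,\lambda_i)$, without knowing which set this is, and then read off $\lambda_i$.

For tensors, write $\langle A,B\rangle=\operatorname{avg}_iA_iB_i$ and $\|A\|^2=\langle A,A\rangle$. A *box* is a product set $R\subseteq\mathcal I$. The cut norm is $\|B\|_\square=\max_R|\langle B,1_R\rangle|$.

**The $W$-Subproblem.** Let $B\in[-1,1]^{\mathcal I}$ be seen at three independent batches of $m$ i.i.d. uniform indices. Batch $a$ gives the unbiased estimate $\widehat B_a=\frac Vm\sum_{i\in\text{batch }a}B_ie_i$, where $e_i$ is the indicator tensor of $i$. We seek a tensor $W$ that correlates with $B$ whenever some box does. There are two options.

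- *Exhaustive learner*, with $m_0=I$. Find a box $R$ that maximizes $|\langle\widehat B_1,1_R\rangle|$, and return $W=\langle\widehat B_1,1_R\rangle1_R$.
- *Spectral learner*, with $m_0=(I+\sqrt V)\log V$. Let $\ell=\lceil(m/m_0)^{1/(K+1)}\rceil$. For each mode $k$, let $Z_a$ be the $I_k\times(V/I_k)$ unfolding of $\widehat B_a/\sqrt V$. Let $\Pi_k$ project onto the eigenvectors of the $\min\{\ell,I_k\}$ largest eigenvalues of $(Z_1Z_2^\top+Z_2Z_1^\top)/2$. Return $W=(\Pi_1\otimes\dots\otimes\Pi_K)\widehat B_3$.

**Lemma 5.1.** *If $m\ge m_0$, both learners satisfy*

$$
\mathbb E\big[2\langle W,B\rangle-\|W\|^2\big]\ge\tfrac12\|B\|_\square^2-C_K(m_0/m)^{1/(K+1)} .
$$

**The $q$-Subproblem.** Let $\mathcal K_1,\dots,\mathcal K_M\subset\mathbb R^J$ be nonempty closed convex sets. Let $u_j(q)$ be the unit vector pointing to $q$ from its projection onto $\mathcal K_j$, with $u_j(q)=0$ if $q\in\mathcal K_j$. This is a subgradient of $\operatorname{dist}(\cdot,\mathcal K_j)$ at $q$. Put $\bar N=T/m_0$, which is $N$ or $\widetilde N$ according to the learner.

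> **Algorithm 1.** If $\bar N<216$, return $\widehat q_i=0$. Otherwise set $S=\lfloor\bar N^{1/3}\rfloor$, $m=\lfloor T/(3S^2)\rfloor$ and $q_i^1=0$. For $t=1,\dots,S$:
>
> 1. Draw $j$ uniformly from $[M]$.
> 2. Define $B_i^{t,j}=\frac12u_j(q_i^t)^\top(q_i^t-v_i)$. Run the learner on $B^{t,j}$ with $3m$ new i.i.d. uniform indices to get $W$.
> 3. For every $i\in\mathcal I$, let $q_i^{t+1}$ be the projection of $q_i^t-2W_iu_j(q_i^t)$ onto the unit ball.
>
> Return $\widehat q_i=\frac1S\sum_{t=1}^Sq_i^t$.

The $3mS\le T$ i.i.d. indices are generated from $\Omega$, so step 2 uses only observed entries. If $n$ distinct indices have been used, repeat a uniformly chosen one with probability $n/V$, and otherwise take a uniformly chosen unused element of $\Omega$.

**Proposition 5.2.** *Let $v_i$, $i\in\mathcal I$, be any independent random vectors in the unit ball, with means $q_i$. Let $j:\mathcal I\to[M]$ be a deterministic map that is constant on each box of a partition of $\mathcal I$ into $P$ boxes. With $\gamma=1/(6K+6)$,*

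$$
\mathbb E\operatorname{avg}_i\operatorname{dist}(\widehat q_i,\mathcal K_{j(i)})\le\operatorname{avg}_i\operatorname{dist}(q_i,\mathcal K_{j(i)})+C_KP\sqrt M\,\bar N^{-\gamma}.
$$

The algorithm knows neither the partition nor the map $j(\cdot)$. The proposition also makes no use of the Poisson law. It applies to any noise model in which the law of an entry is only known to lie in a convex set determined by the entry's value.

**The $\lambda$-Subproblem.** Choose a finite family $\mathscr C_0\subseteq\mathscr C$ and a grid $\mathcal X_G=\{0,b/G,\dots,b\}$. For $\mathcal C'\in\mathscr C_0$ and $x\in\mathcal X_G$, choose a polytope $\widetilde{\mathcal K}(\mathcal C',x)$ that approximates $\mathcal K(\mathcal C',x)$. Run Algorithm 1 with these polytopes and return

$$
(\widehat{\mathcal C},\widehat\Lambda)\in\arg\min_{\mathcal C'\in\mathscr C_0,\ X\in\mathcal X_G^{\mathcal I}}\ \operatorname{avg}_i\operatorname{dist}\big(\widehat q_i,\widetilde{\mathcal K}(\mathcal C',X_i)\big).\tag{2}
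$$

For each $\mathcal C'$, problem (2) separates over the entries. With the spectral learner, the whole method consists of polynomially many arithmetic operations, eigendecompositions and projections onto polytopes. We count the last two as polynomial-time operations.

## 6. Examples

Let $\mathscr D$ be a nonempty closed convex set of laws on $[0,1]^{D'}$. In the first two models below, $a_i$ has an arbitrary law in $\mathscr D$, and $p_i=g(a_i)$ for an unknown $g\in\mathcal G$.

**Corollary 6.1.**

1. *If the attributes are observed, the model is rigid if and only if the supports of any two laws in $\mathscr D$ intersect.*
2. *If some or all coordinates of the attributes are hidden, the model is rigid whenever all laws in $\mathscr D$ have the same support.*
3. *Let $D=0$, and suppose each $p_i$ equals a common unknown $\xi\in[p_{\min},1]$ with probability at least $\rho>0$. This model is rigid if and only if $\rho>1/2$. If $\xi=1$ is known, it is rigid for every $\rho>0$.*

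*Proof.* The classes $\mathcal C_g$ and $\mathcal C_\xi$ are closed and convex, and depend continuously on $g$ and $\xi$. Since $\mathcal G$ is compact in the supremum norm, all three families are detection models.

(1) The set $s\cdot\mathcal C_g$ meets $\mathcal C_{g'}$ exactly when $g'=sg$ on the support of some law in $\mathscr D$. If any two supports intersect, $s$ is unique. If supports $S_1$ and $S_2$ are at distance $\delta>0$, take $g=1$ and $g'=1-\min\{L_g\operatorname{dist}(\cdot,S_1),L_g\delta,1-p_{\min}\}$. The two supports then give different values of $s$.

(2) Comparing the upper endpoints of the laws of $p$ forces $s=\max g'/\max g$, with both maxima taken over the common support.

(3) If $\rho>1/2$, the atoms of mass above $1/2$ must coincide, so $s=\xi'/\xi$. If $\rho\le1/2$, take $\xi=p_{\min}$ and $\mu=(\delta_\xi+\delta_1)/2$. Both $\mu$ and $\xi\cdot\mu$ lie in $\mathcal C_\xi$, so $s=1$ and $s=\xi$ are both admissible. If $\xi=1$, comparing upper endpoints forces $s=1$. ∎

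Part 1 gives the exact replacement for the similar-attribute assumption in this setting. Part 3 shows that, once the attributes are hidden, a subset with equal detection probabilities guarantees recovery only if it is a majority. If the subset is known to be fully counted, any positive fraction suffices.

## 7. Conclusion

Under entrywise assumptions on detection, UC-TC is possible exactly when the detection model is rigid, and it is then possible in polynomial time. Observed attributes are not needed for recovery. We determined the optimal accuracy without them in two natural models.

**Limitations.** The dichotomy does not cover assumptions that couple the entries beyond a common class, such as a low-rank detection tensor. The constants $C_\epsilon$ come from a compactness argument, and the exponent $c$ in Theorem 4.5 is small. The algorithm has not been tested on data. We prove no computational lower bound, so the gap between $I$ and $I^{K/2}$ entries for $K\ge3$ is not resolved here.

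---

# Supplementary Material

## A. Notation and Cited Facts

For sets, $d_{\rm H}$ is the Hausdorff distance and $\operatorname{gap}(A,B)=\inf\{\|a-a'\|_2:a\in A,\ a'\in B\}$. The point mass at $x$ is $\delta_x$. The total variation norm of a signed measure is $\|\sigma\|_1$.

For discrete laws, let $H^2(Q,Q')=1-\sum_y\sqrt{Q(y)Q'(y)}$. The quantity $1-H^2$ is the *affinity*, and it is multiplicative over products. The function $H$ is a metric, $H^2$ is jointly convex, and

$$
\mathsf{TV}^2/2\le H^2\le\mathsf{TV},\qquad 1-\mathsf{TV}\ge(1-H^2)^2/2 .
$$

Also, $\mathsf{TV}(\mathsf{Poisson}(\theta),\mathsf{Poisson}(\theta'))\le|\theta-\theta'|$.

**Fact A.1 (Tropp, 2015, Corollary 6.2.1).** Let $X_1,\dots,X_m$ be i.i.d. $n\times n$ matrices with $\|X_1\|_{\rm op}\le a$. Suppose $\|\mathbb EX_1X_1^\top\|_{\rm op}\le v$ and $\|\mathbb EX_1^\top X_1\|_{\rm op}\le v$. Then

$$
\mathbb E\Big\|\frac1m\sum_tX_t-\mathbb EX_1\Big\|_{\rm op}\le\sqrt{\frac{2v\log(2n)}m}+\frac{2a\log(2n)}{3m}.
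$$

**Fact A.2 (Le Cam, 1986, Sec. 16.4; Birgé, 1984).** For $t\in[T]$, let $\mathcal P_t$ and $\mathcal P_t'$ be convex sets of laws on $\mathbb Z_+$ with $H^2(Q,Q')\ge h_t$ for all $Q\in\mathcal P_t$ and $Q'\in\mathcal P_t'$. There is a randomized test whose error probability is at most $\prod_t(1-h_t)$ under every product of laws from the $\mathcal P_t$, and under every product of laws from the $\mathcal P_t'$.

**Fact A.3 (Rivlin, 1990).** Let $\mathsf{Ch}_d$ be the Chebyshev polynomial of degree $d$. Then $|\mathsf{Ch}_d|\le1$ on $[-1,1]$, all its roots lie in $(-1,1)$, and $\mathsf{Ch}_d(\cosh t)=\cosh(dt)$. Every polynomial $f$ of degree at most $d$ satisfies $|f(t)|\le\mathsf{Ch}_d(|t|)\max_{[-1,1]}|f|$ for $|t|\ge1$.

## B. Proof of the Main Result (Theorem 4.4)

### B.1. Necessity

Suppose $s_1\ne s_2$ are positive, and $\mu^{(1)},\mu^{(2)}\in\mathcal C$ satisfy $s_j\cdot\mu^{(j)}\in\mathcal C'$. Split the mode-1 slices into two parts, each containing at least a third of them. Let $x=b/\max\{1,s_1,s_2\}$. Define two instances by their values on part $j$:

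- $\lambda_i=xs_j$, with law $\mu^{(j)}\in\mathcal C$;
- $\lambda_i'=x$, with law $s_j\cdot\mu^{(j)}\in\mathcal C'$.

Both tensors have rank one, and the two instances give the same law of the data.

The tensors are not proportional. Hence some $\kappa>0$, independent of the dimensions, bounds both $\mathsf{MAE}(t\Lambda',\Lambda)$ and $\mathsf{MAE}(t\Lambda,\Lambda')$ from below for all $t\in[0,1]$. Take any $\widehat\Lambda$ and $\xi,\xi'\ge0$. By symmetry, assume $\xi=t\xi'$ with $t\in[0,1]$. Then

$$
\kappa\le\mathsf{MAE}(t\Lambda',\Lambda)\le\mathsf{MAE}(\xi'\widehat\Lambda,\Lambda')+\mathsf{MAE}(\xi\widehat\Lambda,\Lambda).
$$

So every estimator has $\mathbb E\,\mathsf{MAE}^*\ge\kappa/2$ on one of the two instances. This proves (a).

### B.2. Rounding and Decoding

**Fact B.1.** *For every integer $G\ge1$, each admissible $\Lambda$ has a rounding $\Lambda^G\in\mathcal X_G^{\mathcal I}$ with $|\lambda_i-\lambda_i^G|\le(FK+1)b/G$. It is constant on each box of a partition into at most $(G+1)^{FK}$ boxes. At most $(G+1)^{FKI}$ different roundings occur.*

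*Proof.* Each rank-one term has entries in $[0,b]$. It can therefore be written as $b\prod_ku_{kf}(i_k)$ with $u_{kf}(i_k)\in[0,1]$. Round these factors down to multiples of $1/G$, and then round the resulting entries down to $\mathcal X_G$. To get the partition, group the indices of each mode by their $F$ rounded factors. ∎

**Lemma B.2.** *Let $\mathcal C$ be the true class. Suppose each polytope in (2) is within Hausdorff distance $\eta$ of the set it approximates. Suppose some $\mathcal C_0\in\mathscr C_0$ satisfies $d_{\rm H}(\mathcal K(\mathcal C_0,\lambda_i^G),\mathcal K(\mathcal C,\lambda_i))\le\eta$ for all $i$. Then*

$$
\mathbb E\operatorname{avg}_i\operatorname{gap}\big(\mathcal K(\mathcal C,\lambda_i),\mathcal K(\widehat{\mathcal C},\widehat\lambda_i)\big)\le7\eta+2C_K(G+1)^{FK+1}\sqrt{|\mathscr C_0|}\,\bar N^{-\gamma}.
$$

*Proof.* Let $A_i=\widetilde{\mathcal K}(\mathcal C_0,\lambda_i^G)$ and $\widehat A_i=\widetilde{\mathcal K}(\widehat{\mathcal C},\widehat\lambda_i)$. The gap at entry $i$ is at most $3\eta+\operatorname{dist}(\widehat q_i,A_i)+\operatorname{dist}(\widehat q_i,\widehat A_i)$. By (2), the average of the last term is at most the average of the middle term. Also $\operatorname{dist}(q_i,A_i)\le2\eta$. Apply Proposition 5.2 with the partition of Fact B.1 and $M=(G+1)|\mathscr C_0|$. ∎

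### B.3. Sufficiency

**Choosing the features.** Enumerate as $\phi_1,\phi_2,\dots$ the functions $z^\alpha1\{y=l\}$, where $z^\alpha$ is a monomial and $l\in\mathbb Z_+$. Let $\phi^\infty=(2^{-j}\phi_j)_j$, which takes values in the unit ball of $\ell_2$. Let $\mathcal K^\infty(\mathcal C,x)$ be the corresponding sets.

The map $(x,\mu)\mapsto\mathbb E\phi^\infty$ is continuous on a compact space. Hence the sets $\mathcal K^\infty(\mathcal C,x)$ are compact and are uniformly continuous in $(\mathcal C,x)$ for $d_{\rm H}$. In particular, the function

$$
\Gamma_{\mathcal C,\mathcal C'}(x,x')=\operatorname{gap}\big(\mathcal K^\infty(\mathcal C,x),\mathcal K^\infty(\mathcal C',x')\big)
$$

is uniformly continuous in its four arguments.

Put $\theta=xp$. Then $\mathbb E[z^\alpha1\{y=l\}]=\mathbb E[z^\alpha\theta^le^{-\theta}]/l!$. A compactly supported measure is determined by its moments, so these numbers determine $x\cdot\mu$. Therefore $\Gamma_{\mathcal C,\mathcal C'}(x,x')=0$ implies that $x\cdot\mathcal C$ meets $x'\cdot\mathcal C'$. No law has $p=0$ almost surely, so $x$ and $x'$ are then both zero or both positive. By rigidity, there is $s=s(\mathcal C,\mathcal C')>0$ such that

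$$
\Gamma_{\mathcal C,\mathcal C'}(x,x')=0\ \Longrightarrow\ x=sx'.\tag{3}
$$

**A stable form of rigidity.** We claim that some $\eta_0>0$ has the following property. For all $\mathcal C,\mathcal C'\in\mathscr C$ and all laws $\nu$ on $[0,b]^2$,

$$
\int\Gamma_{\mathcal C,\mathcal C'}\,d\nu\le\eta_0\ \Longrightarrow\ \min_{\xi\ge0}\int|\xi x'-x|\,d\nu\le b\epsilon/2 .\tag{4}
$$

Otherwise there is a sequence $(\mathcal C_n,\mathcal C_n',\nu_n)$ along which the left integral tends to zero while the conclusion fails. By compactness we may assume that it converges to some $(\mathcal C,\mathcal C',\nu)$. Then $\int\Gamma_{\mathcal C,\mathcal C'}d\nu=0$, so (3) gives $\int|sx'-x|\,d\nu=0$. Hence $\int|sx'-x|\,d\nu_n\to0$, a contradiction.

**Putting the pieces together.** Let $\eta=\epsilon\eta_0/20$. Let $\phi$ consist of the first $J$ coordinates of $\phi^\infty$, where $2^{-J}\le\eta$. This truncation lowers any gap by at most $2\eta$.

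By compactness and uniform continuity, we can choose $\mathscr C_0$, $G$ and the polytopes so that Lemma B.2 applies to every instance. None of these choices depends on the dimensions. For $\bar N$ above a constant $C_\epsilon$, the last term in Lemma B.2 is at most $\eta$. Thus

$$
\mathbb E\operatorname{avg}_i\Gamma_{\mathcal C,\widehat{\mathcal C}}(\lambda_i,\widehat\lambda_i)\le10\eta=\epsilon\eta_0/2 .
$$

By Markov's inequality, this average exceeds $\eta_0$ with probability at most $\epsilon/2$. When it does not, (4) applied to the empirical law of $(\lambda_i,\widehat\lambda_i)$ gives $\mathsf{MAE}^*\le\epsilon/2$. Since $\mathsf{MAE}^*\le1$ always, $\mathbb E\,\mathsf{MAE}^*\le\epsilon$. The two learners give the two statements of (b). ∎

## C. Proof of Proposition 5.2

If $\bar N<216$, the claim holds for a large $C_K$ because distance functions are 1-Lipschitz. Otherwise $m\ge m_0\bar N^{1/3}/6\ge m_0$. The error term of Lemma 5.1 is then at most $\epsilon_1=C_K'\bar N^{-2\gamma}$. The tensors $B^{t,j}$ are defined for all $j$, although only one is used in round $t$.

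**The potential.** Let $\Phi_t=\operatorname{avg}_i\|q_i^t-v_i\|_2^2$, so that $\Phi_1\le1$. Projection onto the unit ball does not increase the distance to $v_i$. Hence

$$
\Phi_{t+1}\le\Phi_t-4\big(2\langle W,B^{t,j}\rangle-\|W\|^2\big).
$$

Condition on all the $v_i$, on the earlier rounds and on the drawn $j$. Then $B^{t,j}$ is a fixed tensor with entries in $[-1,1]$, and the new indices are i.i.d. uniform. Applying Lemma 5.1 and summing over the rounds gives

$$
\frac1S\sum_{t=1}^S\sum_{j=1}^M\mathbb E\|B^{t,j}\|_\square^2\le M\Big(\frac1{2S}+2\epsilon_1\Big).\tag{5}
$$

**From cut norms to distances.** Write $u_i^t=u_{j(i)}(q_i^t)$. The subgradient inequality gives

$$
\operatorname{dist}(q_i^t,\mathcal K_{j(i)})-\operatorname{dist}(q_i,\mathcal K_{j(i)})\le(u_i^t)^\top(q_i^t-q_i)=2B_i^{t,j(i)}+(u_i^t)^\top(v_i-q_i).\tag{6}
$$

Summing box by box, the first term on the right has average at most $2P\max_j\|B^{t,j}\|_\square$.

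For the second term, condition on all sampled indices and all draws of $j$. If $i$ is never sampled, then $u_i^t$ is independent of $v_i$ and the term has mean zero. The index $i$ is sampled with probability at most $3mS/V\le1/S$, and the term is always at most 2. Its expectation is therefore at most $2/S$.

Average (6) over $i$ and $t$. By convexity of the distance, the Cauchy–Schwarz inequality and (5), the expected excess distance of $\widehat q$ is at most

$$
2P\sqrt{M\big(\tfrac1{2S}+2\epsilon_1\big)}+\frac2S\le C_KP\sqrt M\,\bar N^{-\gamma}.\qquad∎
$$

## D. Proof of Lemma 5.1

Put $\beta=m_0/m\le1$.

**The exhaustive learner.** Let $\Delta=\max_R|\langle\widehat B_1-B,1_R\rangle|$. There are at most $2^{KI}$ boxes, so Hoeffding's maximal inequality gives $\mathbb E\Delta\le C_K\sqrt\beta$. Write $W=a1_R$. Then $\|B\|_\square-\Delta\le|a|\le1$, and

$$
2\langle W,B\rangle-\|W\|^2\ge a^2-2\Delta\ge\|B\|_\square^2-4\Delta .
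$$

**The spectral learner: Gram matrices.** Fix $k$ and let $n=I_k$. Let $A$ be the mode-$k$ unfolding of $B/\sqrt V$, so that $\|A\|_{\rm F}\le1$. We show that

$$
\Delta_k=\|Z_1Z_2^\top-AA^\top\|_{\rm op}\quad\text{satisfies}\quad\mathbb E\Delta_k\le C\sqrt\beta.\tag{7}
$$

Let $Y$ be a fixed $n\times(V/n)$ matrix with columns $Y_c$. The matrix $Z_aY^\top$ is an average of $m$ i.i.d. copies of $X=\sqrt VB_ie_jY_c^\top$, where $i=(j,c)$ is a uniform position in the unfolding. We have

$$
\|X\|_{\rm op}\le\sqrt V\max_c\|Y_c\|_2,\qquad\mathbb EXX^\top\preceq\|Y\|_{\rm F}^2\,\mathrm{Id},\qquad\mathbb EX^\top X\preceq nYY^\top .
$$

Since $\|Y\|_{\rm F}^2\le n\|Y\|_{\rm op}^2$ and $2n\le V$, Fact A.1 gives

$$
\mathbb E\|(Z_a-A)Y^\top\|_{\rm op}\le\|Y\|_{\rm op}\sqrt{\frac{2n\log V}m}+\frac{\sqrt V\log V}m\max_c\|Y_c\|_2 .\tag{8}
$$

For $Y=A$ the columns have norm at most $\sqrt{n/V}$, so the right side of (8) is at most $3\sqrt\beta$.

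Next condition on the second batch and take $Y=Z_2$. Let $r_*$ and $c_*$ be the largest numbers of its indices in one row and in one column. The squared operator norm is at most the product of the largest absolute row and column sums. Hence

$$
\|Z_2\|_{\rm op}^2\le Vr_*c_*/m^2,\qquad\max_c\|(Z_2)_c\|_2\le\sqrt Vc_*/m .
$$

For at most $V$ Binomial variables $X_j$ of mean $\theta$, we have $\mathbb E\max_jX_j\le\log\sum_j\mathbb Ee^{X_j}\le\log V+2\theta$. Thus $\mathbb Er_*\le3m/n$ and $\mathbb Ec_*\le\log V+2mn/V$. It follows that

$$
\chi:=\frac{V\log V\ \mathbb Ec_*}{m^2}\le\beta^2+2\beta\le3\beta .
$$

Using $\mathbb E\sqrt{r_*c_*}\le\sqrt{\mathbb Er_*\,\mathbb Ec_*}$, the right side of (8) has expectation at most $\sqrt{6\chi}+\chi$. The identity $Z_1Z_2^\top-AA^\top=(Z_1-A)Z_2^\top+A(Z_2-A)^\top$ now gives (7).

**The spectral learner: projection.** The matrix $AA^\top$ has trace at most one, so its $(\ell+1)$th eigenvalue is at most $1/\ell$. Its symmetrized estimate is within $\Delta_k$ of it. Weyl's inequality gives

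$$
\|(\mathrm{Id}-\Pi_k)A\|_{\rm op}^2\le1/\ell+2\Delta_k ,
$$

which is also trivially true when $\ell\ge I_k$.

Let $\Pi=\Pi_1\cdots\Pi_K$, each factor acting on its own mode. For a box $R$,

$$
\langle B-\Pi B,1_R\rangle=\sum_k\big\langle(\mathrm{Id}-\Pi_k)B,\ \Pi_1\cdots\Pi_{k-1}1_R\big\rangle .
$$

The second argument of each inner product is a rank-one tensor of norm at most one. Therefore $\|B\|_\square\le\|\Pi B\|+\sum_k\sqrt{1/\ell+2\Delta_k}$, and

$$
\|\Pi B\|^2\ge\tfrac12\|B\|_\square^2-K\sum_k(1/\ell+2\Delta_k).\tag{9}
$$

The third batch is independent of $\Pi$. For a fixed tensor $E$ with $\|E\|=1$, the variable $\langle\widehat B_3,E\rangle$ has mean $\langle B,E\rangle$ and variance at most $1/m$. Summing over an orthonormal basis of the range of $\Pi$ gives

$$
\mathbb E\|W-\Pi B\|^2\le\ell^K/m\le2^K\beta^{1/(K+1)} .
$$

Finally, $2\langle W,B\rangle-\|W\|^2=\|\Pi B\|^2-\|W-\Pi B\|^2$. Combining this with (7), (9) and $1/\ell\le\beta^{1/(K+1)}$ proves the lemma. ∎

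## E. Reduction to a Scalar Problem

In this section $D=0$ and $\mathscr C=\{\mathcal C\}$. Let $\mathcal Q_x$ be the set of laws of $y\sim\mathsf{Poisson}(xp)$ with $p\sim\mu\in\mathcal C$. It is convex and compact in total variation. Define

$$
h(x,x')=\min_{Q\in\mathcal Q_x,\,Q'\in\mathcal Q_{x'}}H^2(Q,Q'),\qquad
\omega(\varepsilon)=\sup_{x,x'\in[0,b]}\frac{|x-x'|}b\min\Big\{1,\frac\varepsilon{h(x,x')}\Big\},
$$

with $\varepsilon/0=\infty$. By definition, $|x-x'|/b\le\omega(\varepsilon)(1+h(x,x')/\varepsilon)$. Hence every estimator with entries in $[0,b]$ satisfies

$$
\mathbb E\,\mathsf{MAE}\le\omega(\varepsilon)\big(1+\varepsilon^{-1}\mathbb E\operatorname{avg}_ih(\widehat\lambda_i,\lambda_i)\big).\tag{10}
$$

**Proposition E.1.** *The following hold with $C$ depending only on $K$ and $F$.*

*(a) If $T\le V/4$, then $\mathsf{Risk}^*\ge\omega(1/N)/384$.*

*(b) If $N\ge2$, then $\mathsf{Risk}\le C\,\omega(\log(bN)/N)$.*

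*(c) If $\widetilde N\ge1$, estimator (2) with the spectral learner attains $\mathbb E\,\mathsf{MAE}\le C\,\omega(b\widetilde N^{-\gamma'})$, where $\gamma'=\gamma/(2FK+4)$. For $\mathcal C=\mathcal C_{\rho,\zeta}$ it runs in polynomial time.*

**Proof of (a).** Fix $x<x'$ and laws $\mu,\mu'\in\mathcal C$ that attain $h=h(x,x')$. Put $\tau=T/V$ and $s_0=\min\{V/I,1/(4\tau h)\}\ge1$. Adding one index to a side of a nonempty box at most doubles its size. So there is a box $R\subseteq[I_2]\times\dots\times[I_K]$ with $s_0/2\le|R|\le s_0$.

Form $\lfloor I/2\rfloor\ge I/3$ disjoint pairs of mode-1 slices. In each pair, mark one slice by an independent fair coin. Give value $x'$ and law $\mu'$ to the positions $R$ of the marked slices. Give value $x$ and law $\mu$ to all other entries. The resulting tensor has nonnegative rank at most two.

Flipping one coin changes the laws of $2|R|$ entries. If $n$ of them are observed, the conditional affinity of the two data laws is $(1-h)^n\ge1-hn$. The unconditional affinity is thus at least $1-2\tau h|R|\ge1/2$. Every guess of that coin therefore errs with probability at least $(1-\mathsf{TV})/2\ge1/16$.

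For each pair and each position in $R$, guess that the slice with the larger estimate is marked, breaking ties arbitrarily. If this guess is wrong, the two entries contribute at least $x'-x$ to $\sum_i|\xi\widehat\lambda_i-\lambda_i|$, for every $\xi\ge0$. Hence

$$
\mathbb E\,\mathsf{MAE}^*\ge\frac{x'-x}{bV}\cdot\frac I3\cdot\frac{s_0}2\cdot\frac1{16}\ge\frac1{384}\cdot\frac{x'-x}b\min\Big\{1,\frac1{Nh}\Big\}.
$$

Taking the supremum over $x$ and $x'$ proves (a).

**Proof of (b).** Take $G=\lceil(FK+1)bN\rceil$, and let $\mathcal N$ be the set of roundings in Fact B.1. Then $|\lambda_i-\lambda_i^G|\le1/N$. Let $\mathcal Q_x^+$ be the set of laws within squared Hellinger distance $1/N$ of $\mathcal Q_x$. It is convex, and the law of $y_i$ lies in $\mathcal Q^+_{\lambda_i^G}$.

Let $h^+(x,x')$ be the infimum of $H^2$ between $\mathcal Q_x^+$ and $\mathcal Q_{x'}^+$. For $X,X'\in\mathcal N$, put $\bar h(X,X')=\operatorname{avg}_ih^+(X_i,X_i')$.

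Given $\Omega$, run the test of Fact A.2 once for each unordered pair in $\mathcal N$. By Maclaurin's inequality, $\Lambda^G$ loses to $X$ with probability at most

$$
\mathbb E_\Omega\prod_{i\in\Omega}\big(1-h^+(\lambda_i^G,X_i)\big)\le e^{-T\bar h(\Lambda^G,X)} .
$$

Let $t=\log(N|\mathcal N|)/T\le C\log(bN)/N$. Output any element of $\mathcal N$ that beats every element at $\bar h$-distance at least $t$ from it. If there is none, output zero.

With probability at least $1-1/N$, the tensor $\Lambda^G$ qualifies. Two qualifying elements cannot beat each other, so then $\bar h(\widehat\Lambda,\Lambda^G)<t$. The triangle inequality for $H$ gives

$$
\sqrt{h(\widehat\lambda_i,\lambda_i)}\le\sqrt{h^+(\widehat\lambda_i,\lambda_i^G)}+3/\sqrt N .
$$

Thus $\mathbb E\operatorname{avg}_ih(\widehat\lambda_i,\lambda_i)\le2t+19/N$, and (10) proves (b).

**Proof of (c).** Take $G=\lceil\widetilde N^{\gamma/(FK+2)}\rceil$ and $\mathscr C_0=\{\mathcal C\}$. Let $\phi(y)\in\mathbb R^{G+1}$ be the indicator vector of $\min\{y,G\}$. Changing a Poisson intensity by $\delta$ moves $\mathbb E\phi$ by at most $2\delta$. So Lemma B.2 applies with $\eta=2(FK+1)b/G$ and any polytopes of that accuracy. The expected average gap is at most $Cb/G$.

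Markov's inequality gives $\Pr(y\ge G)\le b/G$. Together with the Cauchy–Schwarz inequality, this yields

$$
h(x,x')\le\sqrt G\operatorname{gap}\big(\mathcal K(\mathcal C,x),\mathcal K(\mathcal C,x')\big)+b/G .
$$

Hence $\mathbb E\operatorname{avg}_ih(\widehat\lambda_i,\lambda_i)\le Cb/\sqrt G\le Cb\widetilde N^{-\gamma'}$, and (10) gives the bound.

For $\mathcal C_{\rho,\zeta}$, round $p$ up to a multiple of $1/G$. This moves $\mathbb E\phi$ by at most $2b/G$. The rounded laws form the convex hull of the laws $\rho\delta_p+(1-\rho)\delta_{p'}$ with $p,p'$ on the grid and $p\ge1-\zeta$. So each polytope can be taken as the convex hull of at most $(G+1)^2$ explicit points. ∎

## F. Proof of Theorem 4.5

**Lemma F.1.** *For $\mathcal C=\mathcal C_{\rho,\zeta}$ and $0<\varepsilon\le1/e$, with absolute constants,*

$$
\omega(\varepsilon)\asymp\min\{1,\ \zeta+\Psi(1/\varepsilon)+\varepsilon/\rho\}.
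$$

We first deduce the theorem. For $L=\log t\ge1$, put $d_*=L/\log(e+L/b)$. If $b\le L$, then $d_*\ge3b/4$. If $b>L$, then $3L/4\le d_*\le L$. Therefore

$$
\Psi(t)\asymp\frac{r^2}{d_*^2}\min\Big\{1,\sqrt{\frac{d_*}b}\Big\},\qquad\Psi(t)\ge\frac{r^2}{L^2\sqrt b}.\tag{11}
$$

In particular, multiplying $L$ by a constant changes $\Psi$ by at most a constant factor.

The hypotheses of the theorem give $1/N\le\log(bN)/N\le N^{-1/3}$. The minimax bounds now follow from Lemma F.1 and Proposition E.1(a,b).

If $\max\{b,1/\rho\}\le\widetilde N^{\gamma'/4}$, use Proposition E.1(c) and apply Lemma F.1 with $\varepsilon=\widetilde N^{-3\gamma'/4}$. By (11), $\varepsilon/\rho\le\widetilde N^{-\gamma'/2}\le C\Psi(\widetilde N)$. This gives the polynomial-time bound.

It remains to prove Lemma F.1. From now on $L=\log(1/\varepsilon)$ and $\Psi=\Psi(1/\varepsilon)$.

### F.1. Separating Poisson Mixtures

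**Lemma F.2.** *Let $Q$ be a Poisson mixture with intensities in $[0,b]$. Let $Q'$ be a Poisson mixture whose intensity is at least $b+\Delta$ with probability at least $\rho$. There is an absolute constant $C_0\ge1$ such that the following hold.*

*(i) If $\Delta\ge\Delta_1:=C_0(\sqrt{br}+r)$, then $H^2(Q,Q')\ge\rho/16$.*

*(ii) If $d\ge C_0r$ is an integer and $\Delta\ge\Delta_0:=C_0(r/d)^2\min\{b,\sqrt{bd}\}$, then $H^2(Q,Q')\ge\frac18(C_0\max\{1,d/b\})^{-2d}$.*

*Proof.* (i) Let $E=\{y>b+\Delta_1/2\}$. For large $C_0$, Bernstein's inequality gives $Q(E)\le\rho^3\le\rho/8$. Chebyshev's inequality and monotonicity in the intensity give $Q'(E)\ge\rho/2$. Hence $H^2\ge\frac12(\sqrt{\rho/2}-\sqrt{\rho/8})^2=\rho/16$.

(ii) Assign each of the $y$ events to one of $d$ bins uniformly at random. If the intensity is $d\theta$, the bin counts are independent $\mathsf{Poisson}(\theta)$ variables. Let $\theta_0=b/d$, and let $E_j$ indicate that bin $j$ holds at least $\lceil\theta_0\rceil$ events. Write $\pi(\theta)=\mathbb EE_j$, which increases with $\theta$. Put $\pi_0=\pi(\theta_0)$ and $s=\min\{\theta_0,\sqrt{\theta_0}\}$.

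With $c_0=e^{-6}$ and $l=\lceil\theta_0\rceil-1$, we claim that

$$
\pi'(\theta)=\frac{e^{-\theta}\theta^l}{l!}\ge\frac{c_0}{\max\{1,\sqrt{\theta_0}\}}\qquad\text{for }|\theta-\theta_0|\le s/2 .
$$

If $\theta_0\le1$, then $l=0$ and $\pi'(\theta)\ge e^{-3/2}$. If $\theta_0>1$, Stirling's bound and $\log t\le t-1$ give $\pi'(\theta)\ge(e\sqrt l)^{-1}e^{-(l-\theta)^2/\theta}$. Here $\theta\ge\theta_0/2$ and $|l-\theta|\le\frac32\sqrt{\theta_0}$, which proves the claim. Integrating it gives

$$
\tfrac{c_0}2\min\{1,\theta_0\}\le\pi_0\le\min\{1,\theta_0\},\qquad\pi(\theta_0+us)\ge(1+c_0u)\pi_0\quad(0\le u\le\tfrac12),\tag{12}
$$

where the upper bound on $\pi_0$ is Markov's inequality.

Write $\mathsf{Ch}_d(2t-1)=\sum_{j=0}^d\alpha_jt^j$ and define

$$
\psi=\sum_{j=0}^d\alpha_j\pi_0^{-j}E_1\cdots E_j .
$$

The roots of this polynomial are positive, so its coefficients alternate in sign and $\sum_j|\alpha_j|=\mathsf{Ch}_d(3)\le6^d$. Hence $|\psi|\le A:=(6/\pi_0)^d$.

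At intensity $d\theta$, the mean of $\psi$ is $\mathsf{Ch}_d(2\pi(\theta)/\pi_0-1)$. It is at least $-1$ for every $\theta$, and at most $1$ for $\theta\le\theta_0$. Take $u=9r^2/(c_0d^2)$. For large $C_0$, we have $u\le1/2$ and $\Delta\ge uds$. At intensities of at least $b+\Delta$, (12) shows that the mean of $\psi$ is at least

$$
\mathsf{Ch}_d(1+2c_0u)\ge\tfrac12(1+2\sqrt{c_0u})^d\ge\tfrac12e^{d\sqrt{c_0u}}=\tfrac12\rho^{-3}\ge3/\rho .
$$

So $\mathbb E_Q\psi\le1$ and $\mathbb E_{Q'}\psi\ge2$. It follows that $\mathsf{TV}(Q,Q')\ge1/(2A)$ and $H^2(Q,Q')\ge1/(8A^2)$. The lower bound on $\pi_0$ in (12) completes the proof. ∎

### F.2. Confusable Poisson Mixtures

The following moment-matching tools are standard (see Wu & Yang, 2020). We include the proofs.

**Lemma F.3.** *(i) Let $J_0$ be a compact interval of half-length $w$. Let $\sigma$ be a signed measure supported within distance $w\eta$ of $J_0$. Then some signed measure $\sigma'$ on $J_0$ has the same moments of orders $0,\dots,d$ and satisfies $\|\sigma'\|_1\le\cosh(d\sqrt{2\eta})\|\sigma\|_1$.*

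*(ii) Let $\nu,\nu'$ be laws on $[x_0-w',x_0+w']\subset[0,\infty)$ with the same moments up to order $d$. Their Poisson mixtures $Q,Q'$ satisfy $\mathsf{TV}^2\le\sum_{j>d}(w'^2/x_0)^j/j!$.*

*Proof.* (i) Consider the functional $f\mapsto\int f\,d\sigma$ on polynomials of degree at most $d$, with the supremum norm on $J_0$. By Fact A.3 and $1+\eta\le\cosh\sqrt{2\eta}$, its norm is at most $\cosh(d\sqrt{2\eta})\|\sigma\|_1$. The Hahn–Banach and Riesz theorems give $\sigma'$.

(ii) The Poisson mass functions satisfy $\sum_yP_\theta(y)P_{\theta'}(y)/P_{x_0}(y)=e^{(\theta-x_0)(\theta'-x_0)/x_0}$. Expanding the exponential and using the Cauchy–Schwarz inequality,

$$
4\,\mathsf{TV}^2\le\sum_y\frac{(Q(y)-Q'(y))^2}{P_{x_0}(y)}=\sum_{j\ge0}\frac{\big(\int(\theta-x_0)^j\,d(\nu-\nu')\big)^2}{j!\,x_0^j}.
$$

The integrals vanish for $j\le d$ and are at most $2w'^j$ in absolute value otherwise. ∎

We will also use that a signed measure of total mass zero and norm at most 2 on an interval is a difference of two laws on that interval.

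### F.3. Proof of Lemma F.1

**Two simple lower bounds.** The value $x=(1-\zeta)b$ with $p=1$ and the value $x'=b$ with $p=1-\zeta$ give the same law of $y$. Hence $\omega(\varepsilon)\ge\zeta$.

Next take $x=b/2$ with $p=1$, and $x'=b$ with $p\sim\rho\delta_1+(1-\rho)\delta_{1/2}$. Then $h(x,x')\le\rho$, so $\omega(\varepsilon)\ge\frac12\min\{1,\varepsilon/\rho\}$. Since $\omega\le1$, this proves the lemma when $r\ge L$. Assume $r<L$ from now on.

**The main lower bound.** Let

$$
d=\lceil4d_*\rceil,\quad w=\tfrac1{20}\min\{b,\sqrt{bd}\},\quad\eta=\min\Big\{1,\frac{r^2}{2d^2}\Big\},\quad x=\frac b2,\quad x'=x+w\eta .
$$

Apply Lemma F.3(i) to $\sigma=\delta_{x'}-\delta_x$ and $J_0=[x-2w,x]$. It gives $\|\sigma'\|_1\le2\cosh r\le2(1-\rho)/\rho$. So $\frac\rho{1-\rho}\sigma'=\beta-\beta'$ for two laws $\beta,\beta'$ on $J_0$. The laws

$$
\nu=\rho\delta_x+(1-\rho)\beta,\qquad\nu'=\rho\delta_{x'}+(1-\rho)\beta'
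$$

have the same moments up to order $d$. Their Poisson mixtures belong to $\mathcal Q_x$ and $\mathcal Q_{x'}$, respectively.

Apply Lemma F.3(ii) with $x_0=x$ and $w'=2w$. Since $j!\ge(j/e)^j$,

$$
\mathsf{TV}^2\le\sum_{j>d}\Big(\frac e{50}\min\Big\{1,\frac bd\Big\}\Big)^j\le(e+d/b)^{-d}.
$$

Put $l=\log(e+L/b)\ge1$. Then $e+d/b\ge e^l/l\ge e^{l/2}$. Therefore $h(x,x')\le\mathsf{TV}\le e^{-dl/4}\le e^{-L}=\varepsilon$, and

$$
\omega(\varepsilon)\ge\frac{w\eta}b\gtrsim\min\Big\{1,\frac{r^2}{d_*^2}\Big\}\min\Big\{1,\sqrt{\frac{d_*}b}\Big\}\gtrsim\min\{1,\Psi\}.
$$

The last step uses (11), with $d_*\ge3b/4$ when $b\le L$ and $r<L\le4d_*/3$ when $b>L$.

**The upper bound.** Fix $x<x'$ and put $\Delta=(1-\zeta)x'-x$, so that $(x'-x)/b\le\zeta+\Delta/b$. Add an independent $\mathsf{Poisson}(b-x)$ variable to $y$. This cannot increase Hellinger distances. It turns laws in $\mathcal Q_x$ and $\mathcal Q_{x'}$ into laws $Q$ and $Q'$ as in Lemma F.2. By part (i) of that lemma, pairs with $\Delta\ge\Delta_1$ contribute at most $16\varepsilon/\rho$ to $\omega(\varepsilon)$.

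Now suppose $\Delta<\Delta_1$. Take $d=\lfloor c_1d_*\rfloor$ with $c_1=1/(4+4\log C_0)$. Since $d\le L$,

$$
2d\log\big(C_0\max\{1,d/b\}\big)\le2c_1L(1+\log C_0)=L/2 .
$$

*Case 1: $d\ge C_0r$.* Then $d\asymp d_*$. If $\Delta<\Delta_0$, the pair contributes at most $\zeta+\Delta_0/b\le\zeta+C\Psi$ by (11). If $\Delta\ge\Delta_0$, Lemma F.2(ii) gives $h(x,x')\ge\sqrt\varepsilon/8$. The pair then contributes at most

$$
\zeta+8\sqrt\varepsilon\,\Delta_1/b\le\zeta+Ce^{-L/2}r/\sqrt b\le\zeta+C\Psi,
$$

by the second inequality in (11).

*Case 2: $d<C_0r$.* Then $d_*\le Cr$. If $b\le L$, then $\Psi$ is bounded below by a constant and the bound is trivial. If $b>L$, then $r\asymp L$. The pair contributes at most $\zeta+\Delta_1/b\le\zeta+C\sqrt{L/b}\le\zeta+C\Psi$.

This proves Lemma F.1 and Theorem 4.5. ∎

## G. Proof of Theorem 4.6

Here $L=\log N$, and constants may depend on $K,F,b,D',L_g,p_{\min}$ and $\rho_0$.

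**Upper bound.** Let $\bar p=\max g\ge p_{\min}$. The data have the same law as under the tensor $\bar p\Lambda$ with detection probabilities $p_i/\bar p$. Within distance $\zeta p_{\min}/L_g$ of a maximizer of $g$, we have $g/\bar p\ge1-\zeta$. Hence every $p_i/\bar p$ has a law in $\mathcal C_{\rho,\zeta}$ with $\rho=c\zeta^{D'}$.

Take $\zeta=L^{-2}$, so that $r\asymp\log L$. Theorem 4.5 estimates $\bar p\Lambda$ with error $O(\log^4L/L^2)$. Since $\mathsf{MAE}^*(\widehat\Lambda,\Lambda)\le\mathsf{MAE}(\widehat\Lambda,\bar p\Lambda)/p_{\min}$, the upper bound follows. The same argument with $L=\log\widetilde N$ gives the polynomial-time statement.

**Lower bound.** Let $\alpha=\min\{L_g,1-p_{\min}\}$, and fix $g(a)=1-\alpha+\alpha a^{(1)}$, where $a^{(1)}$ is the first coordinate of $a$. The admissible laws of $p$ are then all laws on $[1-\alpha,1]$ that dominate $\rho_0$ times the uniform law. They form a detection class, so Proposition E.1(a) applies. Let

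$$
d=\lceil3L/\log L\rceil,\qquad\eta=\tfrac12(\log d/d)^2,\qquad x=\tfrac12,\qquad x'=x+\alpha\eta/8 .
$$

Let $U$ and $U'$ be the uniform laws on $x[1-\alpha,1]$ and $x'[1-\alpha,1]$. The intersection $J_0$ of these intervals has half-length $w\ge\alpha/8$. Both intervals lie within distance $x'-x\le w\eta$ of $J_0$.

The measure $\sigma=U'-U$ has $\|\sigma\|_1=2(x'-x)/(\alpha x')\le\eta/2$. Lemma F.3(i) gives $\sigma'$ on $J_0$ with $\|\sigma'\|_1\le\cosh(\log d)\,\eta/2\le d\eta/2$, which tends to zero. For large $N$ we can therefore write $\frac{\rho_0}{1-\rho_0}\sigma'=\beta-\beta'$ with laws $\beta,\beta'$ on $J_0$. The laws

$$
\nu=\rho_0U+(1-\rho_0)\beta,\qquad\nu'=\rho_0U'+(1-\rho_0)\beta'
$$

have the same moments up to order $d$. Their Poisson mixtures belong to $\mathcal Q_x$ and $\mathcal Q_{x'}$, respectively.

Lemma F.3(ii) with $x_0=w'=1/2$ gives $h(x,x')\le(d!)^{-1/2}\le1/N$ for large $N$. Hence

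$$
\mathsf{Risk}^*\ge\frac{x'-x}{384\,b}\asymp\Big(\frac{\log d}d\Big)^2\asymp\frac{(\log\log N)^4}{(\log N)^2}.\qquad∎
$$
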